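\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\spn}{sp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}_\gamma}
\newcommand{\RB}{\mathcal{R}_{\mathbb{B}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Inverse Concave-Utility Reinforcement Learning\\ is \emph{Easier than} Inverse Game Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many demonstrations are needed to rationalise an agent that maximises a concave function of its occupancy measure. Çelikok, van de Meent and Oliehoek cast this problem as inverse game theory in a subclass of mean-field games. They showed how to compute an $\epsilon$-feasible reward when the expert is known exactly, and left the finite-sample case open. We determine its minimax rate up to universal constants, jointly in the sample size, the size of the MDP, the size of the reward class, the horizon, the confidence level and an arbitrary modulus of continuity of the rewards. For rewards that are Lipschitz in total variation, $\Theta(\epsilon^{-2})$ samples are necessary and sufficient, however large the MDP is. General mean-field games with $n$ state-action pairs and the same regularity need $\Theta(n\epsilon^{-2})$ samples, even with two candidate rewards. For $\alpha$-Hölder rewards in large MDPs, the answer for concave utilities is $\Theta(\epsilon^{-(1+\alpha)/\alpha^2})$. Our upper bounds hold for a set estimator that retains every feasible reward, and our lower bounds hold for finding just one. For mixtures of utilities, an $\epsilon$-feasible reward is computed from the samples in $O(\epsilon^{-2})$ iterations.
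\end{abstract}

\section{Introduction}
In this work, we determine the sample complexity of \emph{inverse concave-utility reinforcement learning} (I-CURL). An agent in concave utility reinforcement learning (CURL) maximises a concave function $F$ of its state-action occupancy measure. This covers objectives for exploration, imitation and cautious behaviour \cite{hazan,zahavy,geist}. The inverse problem asks which utilities are consistent with the behaviour we observe.

Çelikok, van de Meent and Oliehoek \cite{celikok} answered this question for a known expert occupancy measure $d^E$. The feasible rewards are those under which $d^E$ has zero exploitability in a mean-field game (MFG), and under convexity and smoothness assumptions an $\epsilon$-feasible one can be found in $O(1/\epsilon^2)$ iterations. They also posed the \emph{empirical} problem, in which only $N$ samples from $d^E$ are available, but gave no finite-sample guarantee for it.

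To see the difficulty, think of a ranger who patrols a large park and dislikes spending too much time in similar places. The appeal of one trail depends on how often all the others are walked, so a candidate reward must be evaluated at the entire distribution $d^E$. A short log of the patrol misses almost every trail, and its empirical distribution is almost as far from $d^E$ as possible in total variation. Continuity of the reward therefore seems to be of no use. For general MFGs, we prove that this obstacle is real. For rewards that are gradients of concave utilities, we prove that it disappears. Table \ref{tbl} shows the resulting sample complexities.

\begin{table}[h]
\centering
\caption{Samples necessary and sufficient to find a reward of exploitability at most $\epsilon$, for small $\epsilon$ and $n\ge384$ state-action pairs. The number of candidates and the confidence level are fixed, and $\epsilon$ is determined up to a constant factor. The last row takes $\omega(1)=1$.}
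\label{tbl}
\smallskip
\begin{tabular}{@{}lll@{}}\toprule
\emph{Regularity in total variation} & \emph{I-CURL} & \emph{General MFGs}\\\midrule
Lipschitz & $\epsilon^{-2}$ & $n\,\epsilon^{-2}$\\
$\alpha$-Hölder & $\min\{n^{\frac{1-\alpha}{1+\alpha}}\epsilon^{-2/\alpha},\ \epsilon^{-(1+\alpha)/\alpha^2}\}$ & $n\,\epsilon^{-2/\alpha}$\\
Modulus $\omega$, large $n$ & $1/\omega^{-1}\big(\epsilon\,\omega^{-1}(\epsilon)\big)$ & $n/\omega^{-1}(\epsilon)^2$\\\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:bg} recalls the setting. In section \ref{sec:split}, we characterise the feasible set by two conditions, in neither of which the reward is evaluated at $d^E$. Section \ref{sec:set} turns this into an estimator of the whole set (theorem \ref{thm:upper}). Section \ref{sec:comp} extends the computational result of \cite{celikok} to sampled experts. Section \ref{sec:lower} shows that our rate is optimal in every parameter (theorem \ref{thm:lower}), and that general MFGs do not admit it (theorem \ref{thm:mfg}).

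\section{Background}\label{sec:bg}
\subsection{Concave Utility Reinforcement Learning}
We fix a known MDP without reward $(\mathcal S,\mathcal A,T,\mu_0,\gamma)$ with at most $n$ state-action pairs, and write $H=1/(1-\gamma)$. Let $\Delta$ be the simplex over $\mathcal S\times\mathcal A$, with vertices $e_i$. The discounted occupancy measures form the polytope
\[
\K=\Big\{d\in\Delta:\ \sum_a d(s,a)=(1-\gamma)\mu_0(s)+\gamma\sum_{s',a'}T(s|s',a')d(s',a')\ \ \forall s\Big\}.
\]
A CURL problem maximises a concave, continuously differentiable $F:\Delta\to\mathbb R$ over $\K$.

We write $\|x\|=\frac12\|x\|_1$ for the total variation norm and $\spn(r)=\max_i r_i-\min_i r_i$ for the span. For $x,y\in\Delta$ we have $|\ip r{x-y}|\le\spn(r)\|x-y\|$.

\subsection{CURL as Mean-field Games}
A mean-field reward is a map $R:\Delta\to\mathbb R^{\mathcal S\times\mathcal A}$, and $d\in\K$ is an equilibrium if it maximises $\ip{R(d)}{\cdot}$ over $\K$. We call $R$ a \emph{CURL reward} if $R=\nabla F$ for a concave $F$. Its equilibria are then exactly the maximisers of $F$ \cite{geist}.

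\begin{definition}[Regular Rewards]
A \emph{modulus} is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,1]$ that vanishes exactly at $0$ and is constant on $[1,\infty)$. A reward $R$ is \emph{$\omega$-regular} if, for all $x,y\in\Delta$,
\[
\spn(R(x))\le1\qquad\text{and}\qquad\spn(R(x)-R(y))\le\omega(\|x-y\|).
\]
\end{definition}
After rescaling, every continuous reward is $\omega$-regular for some modulus. We put $\Psi(t)=t\,\omega(t)$, which is strictly increasing. We will freely use that $\omega$ is subadditive, and that
\[
\omega(ct)\le c\,\omega(t),\qquad \Psi(ct)\le c^2\Psi(t)\qquad\text{for }c\ge1.
\]

\subsection{Inverse Game Theory for CURL}
Let $R_\theta=\nabla F_\theta$, $\theta\in\Theta$, be a class of CURL rewards, and let $d^E\in\K$ be the expert's occupancy measure.
\begin{definition}[Exploitability, Utility Gap and Feasible Set]
The exploitability and the utility gap of the expert under $\theta$ are
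\[
\phi(\theta)=\max_{d\in\K}\ip{R_\theta(d^E)}{d-d^E},\qquad G(\theta)=\max_{d\in\K}F_\theta(d)-F_\theta(d^E).
\]
Following \cite{celikok}, the feasible set is $\RB=\{\theta:\phi(\theta)=0\}$, and $\theta$ is $\epsilon$-feasible if $\phi(\theta)\le\epsilon$.
\end{definition}
The definition of $\phi$ applies to any mean-field reward. In the empirical problem we observe independent samples $X_1,\dots,X_N\sim d^E$. Their empirical distribution is $\hat d$, which need not lie in $\K$. The plug-in exploitability is $\hat\phi(\theta)=\max_{d\in\K}\ip{R_\theta(\hat d)}{d-\hat d}$.

\section{The Minimax Rate of Empirical I-CURL}
We must first decide in which sense $\RB$ should be estimated. The empirical feasible set proposed in \cite{celikok} consists of the rewards that are exactly feasible for the estimated expert. The next lemma shows that this set can fail to converge, and that distance in parameter space is too demanding a criterion. Related discontinuities are known for standard inverse RL and bimatrix games \cite{metelli23,barbara}.

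\begin{lemma}\label{lem:neg}
There is an I-CURL problem with $\Theta=[0,1]$, smooth rewards and convex exploitability in which, for every $N$ and every estimator of $\RB$, some expert forces Hausdorff error at least $1/2$ with probability at least $1/3$. Moreover, for one fixed expert, $\{\theta:\hat\phi(\theta)=0\}$ has Hausdorff error $1$ with probability tending to one.
\end{lemma}
\emph{Proof.} Take one state, two actions and $F_\theta(x)=-\theta(x_1-\frac12)^2$. Then $\RB=[0,1]$ if $d^E_1=\frac12$, and $\RB=\{0\}$ otherwise. An estimate with error below $1/2$ distinguishes these cases, but their sample distributions are arbitrarily close as $d_1^E\to\frac12$. When $d_1^E=\frac12$, the plug-in set is $\{0\}$ unless $\hat d_1=\frac12$, and this event has vanishing probability.\eop

We therefore ask for a set that \emph{contains every feasible reward and contains only $\epsilon$-feasible rewards}. The size of the class is measured by a cover.

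\begin{assumption}[Covering]\label{ass}
Let $\zeta=N^{-3/2}$. There are $\omega$-regular CURL rewards $R_1,\dots,R_M$ such that each $\theta\in\Theta$ has an index $j(\theta)$ with $\sup_{x\in\Delta}\spn(R_\theta(x)-R_{j(\theta)}(x))\le\zeta$.
\end{assumption}
A finite class of $\omega$-regular rewards covers itself. If such rewards are Lipschitz in a bounded $p$-dimensional parameter, then $\log M=O(p\log N)$. No convexity in $\theta$ is required. Replacing $R_\theta$ by $R_{j(\theta)}$ changes each of $\phi$, $\hat\phi$ and $G$ by at most $\zeta$; for $G$, integrate along segments starting at $d^E$.

For a confidence level $\delta\in(0,1)$, let $k=\log(5M/\delta)$ and $m=\min\{n,N\}$. We assume $k\le N$ throughout. Our rates are expressed through the numbers $\rho,\tau,\lambda$ defined by
\begin{equation}\label{eq:rate}
\Psi(\rho)=m\,\Psi\Big(\frac1{\sqrt{mN}}\Big),\qquad
\tau=\max\Big\{\rho,\sqrt{\frac kN}\Big\},\qquad
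\lambda=\min\Big\{\sqrt{\frac kN},\frac{Hk}N\Big\}.
\end{equation}
The properties of $\omega$ give $N^{-1/2}\le\rho\le\sqrt{m/N}$. Also $\tau\le1$ and $\lambda\ge k/N$. We will prove that the minimax exploitability is of order $\omega(\tau)+\lambda$, and that the minimax utility gap is of order $\Psi(\tau)+\lambda$. Note that $\Psi(\rho)=\omega(1/N)$ once $n\ge N$, so these rates tend to zero uniformly over all MDPs.

\subsection{A Decoupled Feasible Reward Set for I-CURL}\label{sec:split}
Fix an $\omega$-regular CURL reward $R=\nabla F$, and let $D(x,y)=F(y)+\ip{R(y)}{x-y}-F(x)$ be its Bregman divergence. Concavity and regularity give $0\le D(x,y)\le\Psi(\|x-y\|)$. Expanding the definition yields
\[
\ip{R(y)-R(x)}{x-z}=D(x,y)+D(z,x)-D(z,y).
\]
Hence, for all $x,y,z\in\Delta$,
\begin{equation}\label{eq:three}
D(x,y)-D(z,y)\ \le\ \ip{R(y)-R(x)}{x-z}\ \le\ D(x,y)+\Psi(\|z-x\|).
\end{equation}
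Choose any maximiser $d^*$ of $F$ over $\K$, and define
\[
r=R(d^*),\qquad \ell(x)=\ip r{d^*-x},\qquad h(x)=D(x,d^*).
\]
None of these objects depends on the expert.

\begin{proposition}[Decoupled Feasibility]\label{prop:split}
We have $\ell(d^E)\ge0$ and $h(d^E)\ge0$, and for every $t\in(0,1]$,
\[
\ell(d^E)+h(d^E)=G\ \le\ \phi\ \le\ \ell(d^E)+\frac{h(d^E)}t+\omega(t).
\]
In particular, $R$ is feasible if and only if $\ell(d^E)=h(d^E)=0$.
\end{proposition}
\emph{Proof.} By first-order optimality, $d^*$ maximises $\ip r\cdot$ over $\K$, so $\ell\ge0$ on $\K$. The equality follows from the definitions, and $G\le\phi$ from concavity. For $d\in\K$, write
\[
\ip{R(d^E)}{d-d^E}=\ip r{d-d^E}+\ip{r-R(d^E)}{d^E-d}.
\]
The first term is at most $\ell(d^E)$. The second is at most $(h(d^E)+\Psi(t))/t$, by \eqref{eq:three} with $x=d^E$, $y=d^*$ and $z=d^E+t(d-d^E)$. Letting $t\to0$ gives the last claim.\eop

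The condition $\ell(d^E)=0$ says that the expert is optimal for the ordinary reward $r$. Everything specific to CURL is in the non-negative convex function $h$. The exact case of the proposition is a form of Mangasarian's description of the solution set of a convex program \cite{mangasarian}.

We also need versions of two familiar inequalities, co-coercivity \cite{nesterov} and self-boundedness \cite{srebro}. Their usual proofs take a gradient step that may leave the simplex, so we give proofs that stay inside it.

\begin{lemma}\label{lem:det}
Let $x,y\in\Delta$, and let $g$ be $R(y)-R(x)$ shifted by a constant so that $\min_ig_i=0$. Then
\begin{itemize}
\item[(a)] $\spn(g)\le2\omega(t)+\ip g{x-y}/t$ for all $t\in(0,1]$;
\item[(b)] $\big(\sum_ix_ig_i^2\big)^{1/2}\le\sqrt2\,\big(D(x,y)+\Psi(t)\big)/t$ for all $t>0$.
\end{itemize}
\end{lemma}
\emph{Proof.} (a) Taking $z=x+t(e_j-x)$ in \eqref{eq:three} gives $t(\ip gx-g_j)\le D(x,y)+\Psi(t)$. Exchanging the roles of $x$ and $y$ gives $t(g_i-\ip gy)\le D(y,x)+\Psi(t)$. Add the two, and use $D(x,y)+D(y,x)=\ip g{x-y}\ge0$.

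(b) Put $W=D(x,y)+\Psi(t)$, and note that $0\le g_i\le\omega(1)$. If $t>1$, then $\omega(1)\le W/t$ and we are done. Let $t\le1$, and choose $j$ with $g_j=0$. For a vector $0\le w\le x$ with $\|w\|_1\le t$, the point $z=x-w+\|w\|_1e_j$ lies in $\Delta$ and satisfies $\|z-x\|\le t$. Thus \eqref{eq:three} gives $\ip gw\le W$.

Let $U=\{i:g_i>W/t\}$. If $x$ had mass at least $t$ on $U$, some such $w$ of mass $t$ supported on $U$ would give $\ip gw>W$. So the mass is below $t$, and taking $w$ to be the restriction of $x$ to $U$ gives $\sum_{i\in U}x_ig_i\le W$. Consequently $\sum_ix_ig_i^2\le W^2/t^2+\omega(1)W$. Finally, $\omega(1)\le\omega(t)/t\le W/t^2$.\eop

\subsection{Estimating the Feasible Reward Set}\label{sec:set}
Although $\hat d$ may be far from $d^E$, a regular reward cannot correlate strongly with the sampling error. This is where $\rho$ comes from.

\begin{lemma}\label{lem:mean}
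Every $\omega$-regular reward satisfies $\big|\E\ip{R(\hat d)}{\hat d-d^E}\big|\le2\Psi(\rho)$.
\end{lemma}
\emph{Proof.} Number the support of $d^E$ as $1,\dots,n'$, and let $N_i$ count the samples equal to $i$. With $Z_i=\E[\hat d\mid N_1,\dots,N_i]$, we have $\hat d-d^E=\sum_{i=1}^{n'-1}(Z_i-Z_{i-1})$.

Fix $i<n'$ and condition on $N_1,\dots,N_{i-1}$. The conditional law of $N_i$ is binomial; draw two independent copies $c,c'$ from it. Independently, draw i.i.d.\ points $Y_1,Y_2,\dots$ from $d^E$ conditioned on $\{i+1,\dots,n'\}$. Form a sample of size $N$ from the points already counted, $c$ copies of $i$, and an initial segment of the $Y$'s. Let $x(c)$ be its empirical distribution, and let $z(c)$ be the mean of $x(c)$ over the $Y$'s.

The pair $(x(c),z(c))$ has the conditional law of $(\hat d,Z_i)$. The vector $z(c')$ is conditionally independent of this pair and has conditional mean $Z_{i-1}$. By the symmetry between $c$ and $c'$,
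\begin{align*}
\E\ip{R(\hat d)}{Z_i-Z_{i-1}}&=\E\ip{R(x(c))}{z(c)-z(c')}\\
&=\tfrac12\E\ip{R(x(c))-R(x(c'))}{z(c)-z(c')}.
\end{align*}
Both $\|x(c)-x(c')\|$ and $\|z(c)-z(c')\|$ equal $\xi_i:=|c-c'|/N$. So the display is at most $\frac12\E\Psi(\xi_i)$ in absolute value.

The variance of a binomial is at most its mean, so $\E\xi_i^2\le2\E N_i/N^2=2d^E_i/N$. As $N\xi_i$ is an integer, it follows that $\sum_i\Pr(\xi_i>0)\le\min\{n,2N\}\le2m$. For $a=1/\sqrt{mN}$ and $\xi\ge0$, we have $\Psi(\xi)\le\Psi(a)(\mathbf 1_{\xi>0}+\xi^2/a^2)$. Therefore
\[
\tfrac12\sum_i\E\Psi(\xi_i)\le\tfrac12\Psi(a)(2m+2m)=2\Psi(\rho).\tag*{$\square$}
\]

Next we show that $h(\hat d)$ estimates $h(d^E)$ up to a constant factor and a small additive error. The standard concentration inequalities (C1)--(C3) used below are stated in appendix \ref{app:conc}.

\begin{lemma}\label{lem:rel}
With probability at least $1-3e^{-k}$,
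\[
h(\hat d)\le4h(d^E)+44\Psi(\tau)\qquad\text{and}\qquad h(d^E)\le2h(\hat d)+16\Psi(\tau).
\]
\end{lemma}
\emph{Proof.} By \eqref{eq:three}, the identity $\E\hat d=d^E$ and lemma \ref{lem:mean},
\[
\E h(\hat d)\le h(d^E)+\E\ip{r-R(\hat d)}{\hat d-d^E}\le h(d^E)+2\Psi(\tau).
\]
Let $A$ be the set of samples $Y$ whose empirical distribution $\hat d_Y$ satisfies $h(\hat d_Y)\le2h(d^E)+4\Psi(\tau)$. By Markov's inequality, $\Pr(A)\ge1/2$.

Take $g$ from lemma \ref{lem:det} with $(x,y)=(\hat d,d^*)$, and apply Talagrand's inequality (C1) with weights $g(X_j)\ge0$. With probability at least $1-2e^{-k}$, some $Y\in A$ satisfies
\[
h(\hat d)-h(\hat d_Y)\le\ip g{\hat d-\hat d_Y}\le\frac1N\sum_{j:X_j\ne Y_j}g(X_j)\le2\tau\Big(\sum_i\hat d_ig_i^2\Big)^{1/2}.
\]
By lemma \ref{lem:det}(b) with $t=6\tau$, the right side is at most $\frac12h(\hat d)+18\Psi(\tau)$. Rearranging gives the first claim.

Now take $g$ with $(x,y)=(d^E,d^*)$, which is deterministic. By \eqref{eq:three} and (C2), with probability at least $1-e^{-k}$,
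\[
h(d^E)-h(\hat d)\le\ip g{d^E-\hat d}\le\sqrt2\,\tau\Big(\sum_id^E_ig_i^2\Big)^{1/2}.
\]
By lemma \ref{lem:det}(b) with $t=4\tau$, this is at most $\frac12h(d^E)+8\Psi(\tau)$.\eop

The linear condition is handled by standard arguments. Let $V$ and $Q$ be the optimal value functions of the MDP with reward $r$, and let $b(s,a)=V(s)-Q(s,a)$. Since $\spn(r)\le1$, we have $0\le b\le H$. The constraints defining $\K$ give
\[
\ip bd=(1-\gamma)\ip V{\mu_0}-\ip rd=\ell(d)\qquad\text{for }d\in\K.
\]
Set $\hat\ell=\ell(\hat d)$ if $\lambda=\sqrt{k/N}$, and $\hat\ell=\ip b{\hat d}$ otherwise. In either case, (C3) shows that with probability at least $1-2e^{-k}$,
\begin{equation}\label{eq:lin}
\hat\ell\le2\ell(d^E)+\lambda\qquad\text{and}\qquad\ell(d^E)\le2\hat\ell+2\lambda.
\end{equation}
Write $h_j,\ell_j,\hat\ell_j$ for these objects when $R=R_j$. Our estimator is
\[
\widehat{\mathcal R}=\big\{\theta\in\Theta:\ h_{j(\theta)}(\hat d)\le44\Psi(\tau)+4\zeta\ \text{ and }\ \hat\ell_{j(\theta)}\le\lambda+2\zeta\big\}.
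\]

\begin{theorem}[Finite-sample Feasible Reward Set]\label{thm:upper}
Let assumption \ref{ass} hold and let $d^E\in\K$. With probability at least $1-\delta$, we have $\RB\subseteq\widehat{\mathcal R}$, and every $\theta\in\widehat{\mathcal R}$ satisfies
\[
\phi(\theta)\le105\,\omega(\tau)+17\lambda\qquad\text{and}\qquad G(\theta)\le104\,\Psi(\tau)+17\lambda.
\]
\end{theorem}
\emph{Proof.} With probability at least $1-5Me^{-k}=1-\delta$, lemma \ref{lem:rel} and \eqref{eq:lin} hold for all $M$ rewards. Let $j=j(\theta)$. If $\theta\in\RB$, the utility gap under $R_j$ is at most $\zeta$. Proposition \ref{prop:split} then gives $h_j(d^E)\le\zeta$ and $\ell_j(d^E)\le\zeta$, so $\theta\in\widehat{\mathcal R}$.

Conversely, if $\theta\in\widehat{\mathcal R}$, then $h_j(d^E)\le104\Psi(\tau)+8\zeta$ and $\ell_j(d^E)\le4\lambda+4\zeta$. Apply proposition \ref{prop:split} with $t=\tau$, and add $\zeta$ to pass from $R_j$ to $R_\theta$. The stated bounds follow because $\zeta\le\zeta/\tau\le1/N\le\lambda$.\eop

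For $\omega(t)=t^\alpha$ on $[0,1]$, equation \eqref{eq:rate} gives $\rho=m^{(1-\alpha)/(2+2\alpha)}/\sqrt N$, and $\lambda\le\omega(\tau)$. The number of samples that guarantees $\epsilon$-feasibility is then
\[
O_\alpha\Big(k\,\epsilon^{-2/\alpha}+\min\big\{n^{\frac{1-\alpha}{1+\alpha}}\epsilon^{-2/\alpha},\ \epsilon^{-(1+\alpha)/\alpha^2}\big\}\Big).
\]
For $\alpha=1$ this is $O(k/\epsilon^2)$. In that case $\Psi(\tau)=k/N\le\lambda$, so the utility gap decays as fast as it does for linear utilities.

\subsection{Computing a Feasible Reward from Samples}\label{sec:comp}
Deciding whether $\theta\in\widehat{\mathcal R}$ requires solving one CURL problem and one MDP. To search over $\Theta$, the min-max game of \cite{celikok} is more convenient. We now show that $\hat d$ can replace $d^E$ in that game, uniformly over a convex hull of rewards.

\begin{theorem}[The Empirical Min-max Game]\label{thm:plug}
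Weaken assumption \ref{ass} by allowing any convex combination of $R_1,\dots,R_M$ in place of $R_{j(\theta)}$. With probability at least $1-\delta$,
\[
\sup_{\theta\in\Theta}|\hat\phi(\theta)-\phi(\theta)|\le\varepsilon_N:=10\,\omega(\tau)+3\sqrt{k/N}.
\]
On this event, $\{\theta:\hat\phi(\theta)\le\varepsilon_N\}$ contains $\RB$ and contains only $2\varepsilon_N$-feasible rewards.
\end{theorem}
\emph{Proof.} For any reward $R$, comparing the two objectives at each $d\in\K$ gives
\begin{equation}\label{eq:plug}
|\hat\phi-\phi|\le\spn\big(R(\hat d)-R(d^E)\big)+\big|\ip{R(d^E)}{\hat d-d^E}\big|.
\end{equation}
The right side is convex in $R$. It therefore suffices to bound it for each $R_j$, and to add $2\zeta\le2\sqrt{k/N}$.

Lemma \ref{lem:det}(a) with $t=\rho$ and lemma \ref{lem:mean} show that the span in \eqref{eq:plug} has mean at most $4\omega(\rho)$. So it is at most $8\omega(\rho)$ on a set $A$ of samples with $\Pr(A)\ge1/2$. By (C1) with unit weights, with probability at least $1-2e^{-k}$ our sample differs from a member of $A$ in at most $2\sqrt{kN}$ places. The span is then at most $8\omega(\rho)+\omega(2\sqrt{k/N})\le10\omega(\tau)$. By (C3), the other term is at most $\sqrt{k/N}$ with probability at least $1-2e^{-k}$. A union bound over $j$ finishes the proof.\eop

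\begin{corollary}\label{cor}
Suppose that $\RB\neq\emptyset$ and that the event of theorem \ref{thm:plug} holds.
\begin{itemize}
\item[(a)] Let $\Theta$ be a simplex and $R_\theta=\sum_j\theta_jR_j$. Then $I$ iterations, each solving one standard MDP, produce $\bar\theta$ with $\phi(\bar\theta)\le\sqrt{2\log(M)/I}+2\varepsilon_N$.
\item[(b)] As in \cite{celikok}, let $\Theta$ be compact and convex, $\phi$ convex, and the rewards smooth in $\theta$. Precisely, let $B$ be the diameter of $\Theta$, and suppose that linearising $R_{\theta'}(x)$ at $\theta$ has error at most $\frac\beta2\|\theta'-\theta\|_2^2$ in span. Then $I\ge1$ iterations, each solving one convex program, produce $\theta_I$ with $\phi(\theta_I)\le4\beta B^2/(I+2)+2I\varepsilon_N$.
\end{itemize}
\end{corollary}
\emph{Proof.} Fix $\theta^*\in\RB$. For (a), we use the scheme of Syed and Schapire \cite{syed}. At step $t$, let $d_t\in\K$ be optimal for the reward $R_{\theta_t}(\hat d)$. Update $\theta_t$ by exponential weights with losses $c_t(j)=\ip{R_j(\hat d)}{d_t-\hat d}\in[-1,1]$. The regret is at most $\sqrt{2I\log M}$ \cite[Theorem 2.2]{cbl}. We have $\ip{c_t}{\theta_t}=\hat\phi(\theta_t)$ and $\ip{c_t}{\theta^*}\le\hat\phi(\theta^*)\le\varepsilon_N$. As $\hat\phi$ is convex, the average iterate satisfies $\hat\phi(\bar\theta)\le\varepsilon_N+\sqrt{2\log(M)/I}$.

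For (b), we use the prox-linear method \cite{drus}. Let $\hat\phi_t$ be $\hat\phi$ with the reward linearised at $\theta_t$; this function is convex. Let $\theta_{t+1}$ minimise $\hat\phi_t(\theta)+\frac\beta2\|\theta-\theta_t\|_2^2$ over $\Theta$. Then $\hat\phi(\theta_{t+1})\le\hat\phi(\theta)+\beta\|\theta-\theta_t\|_2^2$ for all $\theta\in\Theta$. Taking $\theta=(1-s)\theta_t+s\theta^*$ gives
\[
\phi(\theta_{t+1})\le(1-s)\phi(\theta_t)+\beta B^2s^2+2\varepsilon_N.
\]
The claim follows by induction, with $s=2/(t+2)$ for $t=0,1,\dots$.\eop

For mixtures of Lipschitz CURL rewards, part (a) finds an $\epsilon$-feasible reward from $O(\log(M/\delta)/\epsilon^2)$ samples in $O(\log(M)/\epsilon^2)$ iterations. Thus the $\epsilon^{-2}$ iteration bound of \cite{celikok} is retained without knowledge of the expert.

\subsection{Lower Bounds}\label{sec:lower}
Any set estimator with the guarantee of theorem \ref{thm:upper} also selects a nearly feasible reward, by returning one of its members. Our lower bound applies to this easier task.

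\begin{theorem}[Optimality]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $\omega$ be any modulus, $n\ge12$, $\gamma\ge1/2$, $2\le M\le2^n$, $\delta\le1/16$ and $N\ge k$. Then there are an MDP with at most $n$ state-action pairs and at most $M$ $\omega$-regular CURL rewards such that, for every possibly randomised estimator returning a convex combination $\hat\theta$ of them, some expert that is optimal for one of them satisfies
\[
\Pr\big(\phi(\hat\theta)\ge c\,(\omega(\tau)+\lambda)\big)>\delta.
\]
The same statement holds for the event $G(\hat\theta)\ge c\,(\Psi(\tau)+\lambda)$.
\end{theorem}
The proof is in appendices \ref{app:cube} and \ref{app:code}. Since the rewards are affine in $\hat\theta$, the bound holds even with a convex parameter set and convex exploitability. It also shows that the rate of theorem \ref{thm:plug} is optimal when $\omega(1)$ is bounded away from zero, because $\sqrt{k/N}\le\omega(\tau)/\omega(1)$.

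The main step concerns $\rho$. We build two large families of experts that the data cannot distinguish, although each expert is far from the convex hull of the other family. Used without the concavity constraint, the same families give a larger lower bound.

\begin{theorem}[Separation from Inverse Game Theory]\label{thm:mfg}
Let $m=\min\{n,N\}\ge384$. For every modulus $\omega$, there are an MDP with at most $n$ state-action pairs and two $\omega$-regular mean-field rewards with the following property. For every estimator returning a convex combination $\hat\theta$ of them, some equilibrium $d^E$ of one of them satisfies
\[
\Pr\big(\phi(\hat\theta)\ge\omega(\sqrt{m/N})/128\big)\ge1/4.
\]
\end{theorem}
The proof is in appendix \ref{app:code}. For fixed $M$, $\delta$ and $\omega(1)$, minimising $\hat\phi$ attains this rate, by \eqref{eq:plug}, (C3) and $\E\|\hat d-d^E\|\le\sqrt{m/N}$. This completes table \ref{tbl}.

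\section{Related Works}
The closest work is \cite{celikok}, whose definitions and sampling model we adopt. It builds on the equivalence of Geist et al.\ \cite{geist}, the individual-level formulation of Chen et al.\ \cite{chen}, and the min-max method of Goktas et al.\ \cite{goktas}. In standard inverse RL, the estimation of feasible sets was developed by Metelli et al.\ \cite{metelli21,metelli23}. Lazzati et al.\ \cite{lazzati} proposed grading rewards by the expert's suboptimality, which scales to large state spaces. Our $\phi$ and $G$ both reduce to their criterion for linear utilities. The terms involving $\omega$, which are the subject of this paper, have no counterpart in that setting.

Recent statistical results concern neighbouring problems. Barbara et al.\ \cite{barbara} obtain minimax Hausdorff rates for feasible payoffs in bimatrix games, where the sample size grows at least linearly in the number of actions. Liao et al.\ \cite{liao} study entropy-regularised MFGs with linearly parameterised rewards that are Lipschitz in total variation. They allow unknown dynamics and estimate parameters with the optimal exponent in $N$. Their error bounds involve the size of the state-action space, a smallest singular value, and the total variation error of the estimated population. We target exploitability, as lemma \ref{lem:neg} rules out parameter recovery in our generality, and we avoid learning the population in total variation. Schlaginhaufen and Kamgarpour \cite{schlag} prove fast rates on general state spaces for linear rewards with a known entropy regulariser. In our setting the non-linear part of the utility is itself unknown, and its maximiser need not be unique.

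Several of our techniques have precedents. The use of smoothness for dimension-free sampling bounds goes back to Maurey's method \cite{pisier}. The resampling in lemma \ref{lem:mean} is in the spirit of algorithmic stability \cite{bousquet}, applied to counts instead of individual samples. For $\omega(t)=t^\alpha$, the radius $\rho$ agrees with the rate of learning a distribution in $\ell_{1+\alpha}$ \cite{waggoner}. The lower bounds combine Assouad's method \cite{tsybakov}, paired perturbations \cite{paninski} and the soft-covering idea of Wyner \cite{wyner}.

\section{Discussion}
The reduction of I-CURL to inverse game theory identifies the feasible set correctly, but treating the result as a generic game discards useful structure. For a CURL reward, an error in any coordinate forces a correlation with the sampling error (lemma \ref{lem:det}), and regularity keeps that correlation small (lemma \ref{lem:mean}). Models of bounded rationality with regular concave utilities can therefore be checked against a dataset that covers a vanishing fraction of the environment.

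\paragraph{Limitations and Future Work.} As in \cite{celikok}, the dynamics are known and the samples are independent. Entropy and KL utilities have unbounded gradients, so they are covered only after smoothing. The separation in theorem \ref{thm:mfg} concerns regularity in total variation. Under the stronger requirement of a dimension-free Euclidean Lipschitz constant, general MFGs also have dimension-free rates. Our rates are minimax over classes of a given covering number, and particular classes can be easier. Finally, corollary \ref{cor}(b) needs $\varepsilon_N=O(\epsilon^2)$, and we do not know an efficient algorithm with the optimal sample size in that generality.

\section{Conclusion}
We have shown that the feasible reward set of I-CURL can be estimated from finitely many demonstrations, at an exploitability of order $\omega(\tau)+\lambda$, and that no estimator does better. The required sample size stays bounded as the MDP grows. In general mean-field games, it grows linearly with the number of state-action pairs.

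\appendix
\section{Appendix / supplemental material}
\subsection{Concentration Inequalities}\label{app:conc}
Let $X=(X_1,\dots,X_N)$ be i.i.d.\ on a finite set. For a real function $g$, write $\bar g=\frac1N\sum_jg(X_j)$ and $\mu=\E g(X_1)$.
\begin{itemize}
\item[(C1)] \emph{Convex distance inequality} \cite{talagrand}. Let $\Pr(X\in A)\ge1/2$. With probability at least $1-2e^{-k}$, for every $w\in[0,\infty)^N$ there is $Y\in A$ with $\sum_{j:X_j\ne Y_j}w_j\le2\sqrt k\,\|w\|_2$. In particular, $w$ may depend on $X$.
\item[(C2)] \emph{Lower tail} \cite{maurer}. If $g\ge0$, then $\mu-\bar g\le\sqrt{2k\,\E [g(X_1)^2]/N}$ with probability at least $1-e^{-k}$.
\item[(C3)] \emph{Hoeffding and Chernoff bounds.} If $\spn(g)\le1$, then $|\bar g-\mu|\le\sqrt{k/N}$ with probability at least $1-2e^{-2k}$. If $0\le g\le H$, then each of $\bar g\le2\mu+Hk/N$ and $\mu\le2\bar g+2Hk/N$ holds with probability at least $1-e^{-k}$.
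\end{itemize}
The last two bounds follow from Markov's inequality, since $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$.

\subsection{Lower Bounds from the Size of the Class}\label{app:cube}
To prove theorem \ref{thm:lower}, it suffices to give one instance for each of $\sqrt{k/N}$, $\lambda$ and $\rho$, and to use the instance with the largest bound. All our MDPs have the actions $\{+,-,0\}$. The occupancy measure $d^0$ of always playing $0$ will maximise every candidate utility. Hence, for a mixture $\theta$ of the candidates,
\begin{equation}\label{eq:mix}
G(\theta)=\sum_j\theta_jG(j),\qquad\phi(\theta)\ge\sum_j\theta_j\ip{R_j(d^E)}{d^0-d^E},
\end{equation}
and all summands are non-negative.

Since $\delta\le1/16$, we have $k\le\log M+2\log(1/\delta)$. If $M\ge1/\delta$, put $q=\min\{\lfloor\log_2M\rfloor,\lfloor n/12\rfloor\}$, so that $q\ge(\log M)/24\ge k/72$. Otherwise put $q=1$, and note that $k\le3\log(1/\delta)$. In both cases $2^q\le M$ and $12q\le n$.

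In this section, candidates $u$ and experts $v$ are indexed by $\{\pm1\}^q$. Let $\chi(u,v)$ be the fraction of coordinates in which they differ, and let $\bar\chi=\sum_u\hat\theta_u\chi(u,v)$. The affinity of two distributions $d,d'$ is $\sum_i\sqrt{d_id_i'}=1-\frac12\sum_i(\sqrt{d_i}-\sqrt{d'_i})^2$.

\begin{lemma}\label{lem:assouad}
Suppose that $d_v$ and $d_{v'}$ have affinity at least $1-\kappa$, with $\kappa=k/(600qN)$, whenever $v$ and $v'$ differ in one coordinate. Then for every estimator there is a $v$ with $\Pr_v(\bar\chi\ge1/20)>\delta$.
\end{lemma}
\emph{Proof.} By Le Cam's inequality \cite{tsybakov}, the two error probabilities of any randomised test between such neighbours sum to at least $\frac12(1-\kappa)^{2N}\ge\frac12e^{-4N\kappa}$.

If $M\ge1/\delta$, then $4N\kappa\le1/2$. Apply the bound to each coordinate of $u\sim\hat\theta$, and average over $v$. Some $v$ has $\E_v\bar\chi\ge\frac14e^{-1/2}>0.15$. As $\bar\chi\le1$, this gives $\Pr_v(\bar\chi\ge1/20)\ge0.1>\delta$.

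Otherwise $q=1$ and $4N\kappa\le\log(1/\delta)/50$. Apply the bound to the test that picks the candidate of larger weight. Some $v$ has $\Pr_v(\bar\chi\ge1/2)\ge\frac14\delta^{1/50}>\delta$.\eop

\paragraph{The terms $\omega(\sqrt{k/N})$ and $\Psi(\sqrt{k/N})$.}
Take $q$ absorbing states with uniform $\mu_0$, and the experts
\begin{equation}\label{eq:dv}
d_v(s,\pm)=\frac{1\pm\eta v_s}{2q},\qquad d_v(s,0)=0.
\end{equation}
Neighbours have affinity $1-(1-\sqrt{1-\eta^2})/q\ge1-\eta^2/q$. So lemma \ref{lem:assouad} applies with $\eta=\sqrt{k/(600N)}$.

Let $\psi(t)=\int_0^{|t|}\omega$. This function is even and convex, and $\psi(t)\ge\Psi(|t|)/2$ by concavity of $\omega$. Define $c_u(s,\pm)=\pm u_s$, $c_u(s,0)=2$, and
\[
F_u(x)=-\tfrac19\psi\big((\eta-\ip{c_u}x)_+\big),\qquad R_u(x)=\tfrac19\omega\big((\eta-\ip{c_u}x)_+\big)\,c_u.
\]
Then $F_u\le0$ is concave with gradient $R_u$. Since $\spn(c_u)=3$, we have $\spn(R_u(x))\le1/3$ and $\spn(R_u(x)-R_u(y))\le\frac13\omega(3\|x-y\|)$. So $R_u$ is $\omega$-regular.

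We have $\ip{c_u}{d^0}=2$ and $\ip{c_u}{d_v}=\eta(1-2\chi)$, where $\chi=\chi(u,v)$. Thus both $d^0$ and $d_u$ maximise $F_u$. For the expert $d_v$,
\[
G(u)=\tfrac19\psi(2\eta\chi)\ge\tfrac19\chi^2\Psi(\eta),\qquad
\ip{R_u(d_v)}{d^0-d_v}\ge\tfrac19\omega(2\eta\chi)\ge\tfrac19\chi\,\omega(\eta).
\]
By \eqref{eq:mix} and Jensen's inequality, $G(\hat\theta)\ge\bar\chi^2\Psi(\eta)/9$ and $\phi(\hat\theta)\ge\bar\chi\,\omega(\eta)/9$. Lemma \ref{lem:assouad} gives the required bounds.

\paragraph{The term $\lambda$.}
Take $q$ initial states with uniform $\mu_0$. Each initial state $s$ has its own absorbing successors $(s^+,s^-,s^0)$. The actions $0$, $+$ and $-$ reach them with probabilities $(\frac13,\frac13,\frac13)$, $(\frac13,0,\frac23)$ and $(0,\frac13,\frac23)$, respectively. Candidate $u$ is the linear utility with reward $1$ on the states $s^{u_s}$ and $0$ elsewhere. Its optimal actions at $s$ are $0$ and $u_s$.

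Expert $v$ plays $v_s$ with probability $\eta=\lambda/1200$ at each initial state $s$, and plays $0$ in all other cases. It is optimal for candidate $v$, and $G(u)=\gamma\eta\chi(u,v)/3$. For neighbours, one minus the affinity equals
\[
\frac1q\Big[(1-\gamma)\eta+\frac\gamma3\big(1-\sqrt{1-\eta}\big)^2\Big]\le\frac1q\Big[\frac\eta H+\frac{\eta^2}3\Big]\le\frac k{600qN}.
\]
Since $\phi(\hat\theta)\ge G(\hat\theta)\ge\eta\bar\chi/6$, lemma \ref{lem:assouad} gives both bounds of order $\lambda$.

\subsection{Lower Bounds with Two Candidates}\label{app:code}
If $m<384$, then $\rho\le\sqrt{m/N}\le20\sqrt{k/N}$, and theorem \ref{thm:lower} is already proved. Assume now that $m\ge384$. We use the MDP and the experts of \eqref{eq:dv} with the new parameters
\[
q=\lfloor m/3\rfloor\ge\max\{128,m/4\},\qquad\eta=\tfrac18\sqrt{q/N}.
\]

\begin{lemma}\label{lem:code}
There are non-empty sets $V_0,V_1\subset\{\pm1\}^q$ with the following two properties. First, $\ip v{v'}\le q/2$ for all $v\in V_0$ and $v'\in V_1$. Second, for every estimator of mixture weights $(\hat\theta_0,\hat\theta_1)$, there are $j\in\{0,1\}$ and $v\in V_{1-j}$ with $\Pr_v(\hat\theta_j\ge1/2)\ge1/4$.
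\end{lemma}
\emph{Proof.} Draw two independent lists, each of $J=\lceil e^{q/32}\rceil$ independent uniform sign vectors. By Hoeffding's inequality, the first property fails with probability at most $J^2e^{-q/8}\le4e^{-8}$.

Let $P_j$ be the average of $d_v^{\otimes N}$ over list $j$. Let $P_*$ be the law of the sample when $\eta=0$, and let $L_v$ be the density of $d_v^{\otimes N}$ with respect to $P_*$. Then $\E_*L_v^2=(1+\eta^2)^N\le e^{q/64}$. At each sample point, the density of $P_0-P_1$ has mean zero over the random lists, and variance $2\operatorname{Var}_v(L_v)/J$. By Cauchy--Schwarz,
\[
\E\|P_0-P_1\|\le\tfrac12\sqrt{2e^{q/64}/J}\le e^{-q/128}\le e^{-1}.
\]
So $\|P_0-P_1\|>1/2$ has probability at most $2/e$. Since $2/e+4e^{-8}<1$, some pair of lists has the first property and satisfies $\|P_0-P_1\|\le1/2$. For this pair, $P_0(\hat\theta_1\ge\frac12)+P_1(\hat\theta_0\ge\frac12)\ge\frac12$, which gives the second property.\eop

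\paragraph{The terms $\omega(\rho)$ and $\Psi(\rho)$.}
Define a linear map $\Pi x=(z,y)\in\mathbb R^q\times\mathbb R$ by $z_s=x(s,+)-x(s,-)$ and $y=\sum_sx(s,0)$. Then $\Pi d_v=(\eta v/q,0)$ and $\Pi d^0=(0,1)$. For $w\in\mathbb R^{q+1}$ let $\Phi(w)=\sum_i\psi(w_i)$. For $j\in\{0,1\}$, set
\[
C_j=\Big\{(z,y):\ \frac{\ip vz}\eta-\frac y\rho\le\frac12\ \ \forall v\in V_{1-j}\Big\},\qquad
f_j(w)=\min_{w^*\in C_j}\Phi(w-w^*),
\]
and let $F_j(x)=-f_j(\Pi x)/32$. The set $C_j$ is non-empty, closed and convex, and $\Phi$ is convex and coercive. So the minimum is attained, and $f_j$ is convex, non-negative and zero on $C_j$.

\emph{Regularity.} We have $|\psi'(t)-\psi'(t')|\le2\omega(|t-t'|)$. Let $w^*$ attain the minimum at $w$, and put $p=\nabla\Phi(w-w^*)$. Using the same $w^*$ at $w+e$ gives
\[
f_j(w+e)\le f_j(w)+\ip pe+2\Psi(\|e\|_1)\qquad\text{for all }e.
\]
As $f_j$ is convex and $\Psi(t)=o(t)$, the function $f_j$ is differentiable, with $\nabla f_j(w)=p$ and $\|p\|_\infty\le1$. Let $p'=\nabla f_j(w')$, and suppose that $\|w'-w\|_1\le t$ and $\|e\|_1\le t$. Convexity and the last display give
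\begin{align*}
f_j(w')+\ip{p'}e\le f_j(w'+e)&\le f_j(w)+\ip p{w'-w+e}+2\Psi(2t)\\
&\le f_j(w')+\ip pe+2\Psi(2t).
\end{align*}
Hence $\|p'-p\|_\infty\le4\omega(2t)$. For $w=\Pi x$ and $w'=\Pi x'$ we may take $t=2\|x-x'\|$, which gives $\|p'-p\|_\infty\le16\,\omega(\|x-x'\|)$. Every entry of $\Pi^\top p$ is an entry of $p$ up to sign. Therefore $R_j=\nabla F_j$ is an $\omega$-regular CURL reward.

\emph{Utility gap.} The set $C_j$ contains $\Pi d^0$. By lemma \ref{lem:code}, it also contains $\Pi d_v$ for every $v\in V_j$. So all these occupancy measures maximise $F_j$. Now let the expert be $d_v$ with $v\in V_{1-j}$. Every $(z,y)\in C_j$ satisfies
\[
\frac{\ip v{\eta v/q-z}}\eta+\frac y\rho\ge\frac12,
\]
so either $\|\eta v/q-z\|_1\ge\eta/4$ or $y\ge\rho/4$. By Jensen's inequality,
\[
f_j(\Pi d_v)\ge\min\big\{q\,\psi(\eta/(4q)),\ \psi(\rho/4)\big\}\ge2^{-13}\Psi(\rho).
\]
The last step uses $q\ge m/4$, the bound $\eta/(4q)\ge1/(32\sqrt{mN})$, and the definition of $\rho$. Thus $G(j)\ge2^{-18}\Psi(\rho)$.

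\emph{Exploitability.} The point $x=(1-\rho)d_v+\rho d^0\in\K$ has $\Pi x=((1-\rho)\eta v/q,\rho)\in C_j$, so it maximises $F_j$. By concavity,
\[
\rho\,\ip{R_j(d_v)}{d^0-d_v}\ge F_j(x)-F_j(d_v)=G(j)\ge2^{-18}\rho\,\omega(\rho).
\]
By \eqref{eq:mix} and lemma \ref{lem:code}, for every estimator some expert forces $G(\hat\theta)\ge2^{-19}\Psi(\rho)$ and $\phi(\hat\theta)\ge2^{-19}\omega(\rho)$ with probability at least $1/4$. This completes the proof of theorem \ref{thm:lower}.\eop

\paragraph{Proof of theorem \ref{thm:mfg}.}
In the same MDP, let $R_j(x)$ equal $\omega(\min_{v'\in V_j}\|x-d_{v'}\|)$ on the pairs $(s,0)$, and $0$ on all other pairs. By subadditivity, $R_j$ is $\omega$-regular.

Let $v\in V_{1-j}$. Then $R_{1-j}(d_v)=0$, so $d_v$ is an equilibrium of $R_{1-j}$. For every $v'\in V_j$,
\[
\|d_v-d_{v'}\|=\eta\,\chi(v,v')\ge\eta/4\ge\tfrac1{64}\sqrt{m/N}.
\]
Deviating to $d^0$ therefore gives $\phi(\hat\theta)\ge\hat\theta_j\,\omega(\sqrt{m/N})/64$. Lemma \ref{lem:code} finishes the proof.\eop

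\end{document}
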